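\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{E_2^{\mathrm{OPT}}}
\newcommand{\Ft}{\mathbf{F}^{\mathrm{tree}}}

\begin{document}
\title{Tree-Based Mechanisms for Differentially Private CDFs Are Instance-Optimal, Including the Leading Constant}
\author{Claude}
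\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the $\varepsilon$-differentially private (DP) release of the empirical cumulative distribution function (CDF) of $N$ samples, under the squared $\ell_2$-error. We show that tree-based mechanisms are optimal among \emph{all} $\varepsilon$-DP mechanisms, on \emph{every} dataset, and with the right leading constant. To each dataset we attach a number $h$, its \emph{cubic height}, given by a one-line recursion. We prove that the best mechanism that is told the dataset in advance, up to deleting or duplicating samples, has error $(\kappa+o(1))h^3/(N\varepsilon)^2$ as $h\to\infty$, where $\kappa$ is a universal constant. For every $\delta>0$, a single tree-based mechanism that is told nothing attains this error up to a factor $1+\delta$ and an additive $O_\delta(1/(N\varepsilon)^2)$. Its branching factor depends only on $\delta$. The main step is a direct-sum inequality, which shows that for an arbitrary mechanism the privacy losses at different scales add up, with no constant-factor loss. We characterize $\kappa$ as a limit of finite-dimensional problems, with a rate of convergence, but do not determine its numerical value.
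\end{abstract}

\section{Introduction}
Publishing accurate statistics of a confidential dataset can expose the people who contributed to it, and differential privacy (DP) \cite{dwork06} is the standard way of limiting this exposure. One of the most useful statistics is the cumulative distribution function (CDF), from which quantiles and range counts can be read off. The usual $\varepsilon$-DP method for releasing it adds noise to the counts at the nodes of a tree of intervals \cite{treedwork,treeshi,histhay}.

Much effort has gone into tuning such trees (see, e.g., \cite{cormode,qardaji}). Our starting point is the work of Rameshwar, Tandon, and Sharma \cite{rts}, which optimizes over \emph{level-uniform} trees with Laplace noise. For $N$ samples in $K$ bins, it finds that equal budgets and a branching factor near $17$ are best, with a mean squared error per bin of about $0.94\,\log_2^3K/(N\varepsilon)^2$. That work sets aside trees whose shape and budgets vary within a level, and it observes experimentally that post-processing for consistency lowers the error further. The constant was reduced in \cite{apst}, and then, by matrix factorization, to $0.284$ in the present normalization \cite{ak}. Only recently were trees shown to have the optimal \emph{order} of error among all mechanisms, in \cite{bdl,hl} for the $\ell_\infty$-error and in \cite{hl} for the mean squared error. These lower bounds concern worst-case data and lose constant factors. Guarantees for individual instances are studied in \cite{asi,dick,fmst}. The closest of these to our setting is \cite{fmst}, which estimates a population distribution in Wasserstein distance and is instance-optimal up to polylogarithmic factors. For an empirical CDF, the entire error is a polylogarithmic multiple of $1/(N\varepsilon)^2$, so that a finer comparison is needed.

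In this work, we ask how much can be gained over a tree by an arbitrary mechanism that is designed for the dataset at hand. The answer is that, to first order, nothing can be gained. We define the \emph{cubic height} $h$ of a dataset by taking the tree of dyadic intervals that hold enough samples, and replacing the maximum in the usual recursion for its height by a cubic mean. Theorem~\ref{thm:main} states that the local minimax error is
\[
(\kappa+o(1))\cdot\frac{h^3}{N^2\varepsilon^2}\qquad(h\to\infty),
\]
uniformly over all datasets and all $\varepsilon\le1$, and that one tree-based mechanism comes within any prescribed fraction of it on all datasets. Two features of the trees in \cite{rts} persist in this much larger class of competitors: the branching factor is independent of the size of the problem, and the budgets follow a cube-root rule. Level-uniformity does not persist, and we show that it can cost an unbounded factor.

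The mechanism is assembled from familiar parts. As in \cite{dworkrectangle}, it first selects a partition privately; for this we use a variant of PrivTree \cite{privtree}. It then repeats a fixed noise distribution across scales, as is done for factorizations in \cite{ak}. Most of our effort goes into the lower bound. Like the arguments in \cite{bdl,hl}, it accumulates privacy loss along a path in a tree. To avoid losing a constant at each node, we first show that the noise of any mechanism can be replaced by log-concave noise. We then show that the noise at each node, conditioned on all finer scales, can be converted into a stand-alone DP mechanism. Each node must therefore pay at least what the best stand-alone mechanism pays.

The near-optimal noise distribution at a node is not explicit, and we do not know the value of $\kappa$. A fully explicit version of our mechanism, with a binary tree and Laplace noise, is instance-optimal up to an absolute constant.

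\section{Notation and Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, and $\mathrm{Lap}(s)$ for the distribution with density $e^{-|x|/s}/(2s)$. Logarithms are natural unless a base is shown. For a function on $[0,1)$, $\|\cdot\|$ is the $L^2$-norm. For $w\in\R^b$ we use the matching normalization $\|w\|^2=\frac1b\sum_iw_i^2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_\delta$ or $C_n$ depends only on its subscript.

A dyadic interval $I\subseteq[0,1)$ is half-open, has length $|I|$, and has depth $d(I)=\log_2(1/|I|)$. A \emph{tree} $\T$ is a finite set of dyadic intervals that contains $[0,1)$ and is closed under taking parents. Its leaves are its minimal members. The maximal dyadic intervals outside $\T$ form a partition $\partial\T$ of $[0,1)$. We let $D_\T(t)$ be the number of members of $\T$ that contain $t$.

\subsection{Problem Formulation}
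A dataset $\D$ is a multiset of $N$ samples in $[0,1)$. Let $\chi(I)$ be the number of samples in $I$, and let $F_\D(t)=\chi([0,t])/N$. The squared $\ell_2$-error of a mechanism $M$ is
\[
E_2(M,\D):=\E\|M(\D)-F_\D\|^2.
\]
The $K$-bin problem of \cite{rts} is obtained by placing the samples of bin $j$ at $(j-1)/K$, and the error used there is $K$ times ours. (Averaging an output over each bin cannot increase its error.) Bins of unequal widths give arbitrary weightings of the $K$ threshold queries.

\subsection{Differential Privacy}
Two datasets of size $N$ are neighbours if one results from the other by changing one sample. A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(\D)\in\cA]\le e^\varepsilon\Pr[M(\D')\in\cA]$ for all neighbours $\D,\D'$ and all measurable $\cA$. Throughout, $0<\varepsilon\le1$. Nothing is lost by using multisets, since the input to a mechanism on ordered data can be shuffled first.

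\begin{definition}
Let $\cN(\D)$ be the family of datasets of size $N$ that use each sample of $\D$ zero, one, or two times. The \emph{local minimax error} at $\D$ is
\[
\OPT(\D):=\inf_{M\ \varepsilon\text{-DP}}\ \max_{\D'\in\cN(\D)}E_2(M,\D').
\]
\end{definition}
Here $M$ may be designed with full knowledge of $\D$. This is an empirical analogue of the factor-two neighbourhoods of \cite{fmst}.

We say that a direction $r$ has \emph{price} $\alpha$ for a random vector $W$ if
\[
\Pr[W\in\cA+\tau r]\ge e^{-\tau\alpha}\Pr[W\in\cA]\quad\text{for all }\tau\ge0\text{ and measurable }\cA.
\]
Prices are non-negative, and they add when directions are added. They are preserved on adding independent noise, and on applying the same linear map to $W$ and $r$.

\begin{definition}
Let $b=2^m$, and let $\mathbf r_u=(\one\{i>u\})_{i\in[b]}$ for $u\in[b]$. A \emph{node noise of order $m$} is a zero-mean random vector $W\in\R^b$ for which every $\mathbf r_u$ has price $\alpha$ and every $-\mathbf r_u$ has price $\beta$, for some $\alpha+\beta=1$. We set
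\[
\rho_m:=\inf_W\E\|W\|^2,\qquad \kappa_m:=\rho_m/m^3,\qquad \kappa:=\inf_{m\ge1}\kappa_m.
\]
\end{definition}
An example is $\sum_uZ_u\mathbf r_u$ with i.i.d.\ $Z_u\sim\mathrm{Lap}(2)$. The noise of \cite[Thm.~1.1]{ak}, with $\alpha=\beta=1/2$, shows that $\kappa\le0.284$.

\subsection{Log-Concave Functions}
We use Pr\'ekopa's theorem \cite{prekopa}: if $f(z,y)$ is log-concave, then so is $y\mapsto\int f(z,y)\,dz$. We also use the fact that log-concave densities have exponential tails. Suppose that $G$ has a density proportional to $e^{-|g|^2/2}f(g)$ on a Euclidean space, with $f$ log-concave. By Pr\'ekopa's theorem, $a\mapsto e^{-|a|^2/2}\E e^{\langle a,G\rangle}$ is log-concave. Comparing its logarithm with the tangent at $0$ gives
\begin{equation}\label{eq:subg}
\E e^{\langle a,G-\E G\rangle}\le e^{|a|^2/2}.
\end{equation}
For a compact convex set $Q=-Q$, we write $f^Q(z):=\sup_{y\in Q}f(z+y)$. If $f$ is log-concave, then $f^{\tau Q}(z)$ is jointly log-concave in $z$ and $\tau\ge0$.

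\section{The Cubic Height and the Main Result}
\begin{definition}
For a tree $\T$ and an integer $m\ge1$, set $h_I^{(m)}(\T)=0$ if $I\notin\T$, and
\[
h^{(m)}_I(\T)=1+\Big(2^{-m}\sum_{J}h^{(m)}_J(\T)^3\Big)^{1/3}\quad\text{if }I\in\T,
\]
where $J$ ranges over the $2^m$ dyadic subintervals of $I$ of depth $d(I)+m$. We omit the superscript when $m=1$, and the subscript when $I=[0,1)$. For $\theta>0$, let
\[
\T_\theta=\T_\theta(\D):=\{I:\ \theta\chi(I)\ge d(I)\}.
\]
The \emph{cubic height} of $\D$ is $h(\D):=h(\T_\varepsilon(\D))\ge1$.
\end{definition}
For a complete binary tree, $h$ is the number of levels. The depths of the leaves of $\T_\theta$ sum to at most $\theta N$, so $\T_\theta$ has at most $1+\theta N$ nodes.

\begin{theorem}\label{thm:main}
We have $\kappa>0$ and $\kappa\le\kappa_m\le\kappa+C\log(2m)/\sqrt m$. For every $\delta\in(0,1)$, there is an $\varepsilon$-DP tree-based mechanism $\Ft$, whose branching factor and node noise depend only on $\delta$, such that for all $N$, all $\varepsilon\le1$, and all $\D$,
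\[
\frac{(\kappa-\delta)\,h(\D)^3-C_\delta}{N^2\varepsilon^2}\ \le\ \OPT(\D)\ \le\ \max_{\D'\in\cN(\D)}E_2(\Ft,\D')\ \le\ \frac{(\kappa+\delta)\,h(\D)^3+C_\delta}{N^2\varepsilon^2}.
\]
\end{theorem}
Some additive term is unavoidable, since $\OPT(\D)=0$ whenever all the samples coincide. We prove the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}, and combine them in Section~\ref{sec:disc}. We first collect some properties of $h$. For a probability measure $\mu$ on $[0,1)$, let $\omega_\mu(I):=|I|^{1/3}\mu(I)^{2/3}$.

\begin{lemma}\label{lem:h}
The following hold for all trees $\T,\T'$.
\begin{enumerate}
\item[(a)] $h^{(m)}(\T)=\max_\mu\sum_{I\in\T,\ m\mid d(I)}\omega_\mu(I)$. For $m=1$, some maximizer is supported on the left endpoints of the leaves.
\item[(b)] For every $\mu$, the sums $L_j=\sum_{I\in\T,\,d(I)=j}\omega_\mu(I)$ are non-increasing in $j$. Hence $h^{(m)}(\T)\le1+h(\T)/m$.
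\item[(c)] $\int_0^1D_\T^3\le h(\T)^3$.
\item[(d)] $h(\T')\le h(\T)+\big(\sum_{J\in\partial\T}|J|\,h_J(\T')^3\big)^{1/3}$.
\item[(e)] If $\T$ contains $n_k$ subintervals of $J$ of depth $d(J)+k$, then $h_J(\T)\le\sum_{k\ge0}(2^{-k}n_k)^{1/3}$. This is at most $\log_2A+6$ if $A\ge1$ and all $n_k\le A$.
\item[(f)] $h(\T_\theta)\le h(\T_{A\theta})\le h(\T_\theta)+\log_2A+6$ for $A\ge1$. In particular, $h(\D')\le h(\D)+7$ for $\D'\in\cN(\D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For disjoint intervals $J$ and numbers $y_J\ge0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_Jy_J\,\omega_\mu(J)\le\Big(\sum_J|J|y_J^3\Big)^{1/3}\Big(\sum_J\mu(J)\Big)^{2/3},
\end{equation}
with equality when $\mu(J)$ is proportional to $|J|y_J^3$. By induction from the leaves, the largest possible contribution of the subintervals of $I$ to the sum in (a), given $\mu(I)$, is therefore $\omega_\mu(I)h_I^{(m)}$. For $m=1$, the maximizing split sends all the mass to the leaves. This proves (a).

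Taking $y_J=1$ in \eqref{eq:holder} gives $L_{j+1}\le L_j$. Since $L_0=1$, (b) follows. The same choice, together with (a), gives the first claim in (e), and the second follows by summing a geometric series. Taking $y_J=h_J(\T')$ gives (d). Part (c) follows by induction from Minkowski's inequality.

For (f), let $J\in\partial\T_\theta$. Then $\chi(J)<d(J)/\theta$, whereas each subinterval of $J$ in $\T_{A\theta}$ holds at least $d(J)/(A\theta)$ samples. There are thus at most $A$ of these at each depth, and (d) and (e) apply. Finally, $\T_\varepsilon(\D')\subseteq\T_{2\varepsilon}(\D)$, and $h$ is monotone under inclusion.
\end{proof}

\section{A Data-Dependent Tree-Based Mechanism}\label{sec:upper}
\begin{definition}\label{def:mech}
Fix $\delta\in(0,1)$ and a node noise $W$ of order $m$, and let $b=2^m$ and $\theta=\delta\varepsilon/4$. The mechanism $\Ft_{W,\delta}$ has three steps.
\begin{enumerate}
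\item \emph{Shape.} Let $s(I)=\theta\chi(I)-d(I)$ and $\Psi(s)=1/(1+e^{-\max\{s,-1\}})$. Keep $[0,1)$, and recursively keep each half $I$ of a kept interval, independently with probability $\Psi(s(I))$. Call the resulting tree $\widehat\T$.
\item \emph{Budgets.} Call $v\in\widehat\T$ \emph{active} if $m\mid d(v)$, and call its $b$ equal subintervals $v_1,\ldots,v_b$ its \emph{cells}. The root receives the budget $(1-\delta)\varepsilon$. An active node that receives $e$ spends $\varepsilon_v=e/h_v^{(m)}(\widehat\T)$, and passes $e-\varepsilon_v$ to each of its active cells.
\item \emph{Counts.} Each active $v$ releases $M_v=\sum_u\chi(v_u)\mathbf r_u+W_v/\varepsilon_v$, where the $W_v$ are independent copies of $W$. The estimate at $t$ is $\frac1N\sum M_{v,u}$, summed over the pairs $(v,u)$ with $v$ active and $t\in v_u$.
\end{enumerate}
\end{definition}

Let $J(t)$ denote the member of $\partial\widehat\T$ that contains $t$. The privacy argument in the next lemma is that of \cite{privtree}.

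\begin{lemma}\label{lem:shape}
The tree $\widehat\T$ has $O(1+\varepsilon N)$ nodes in expectation, and its release is $\delta\varepsilon$-DP. With $h=h(\D)$,
\[
\E\,h(\widehat\T)^3\le(h+5)^3\qquad\text{and}\qquad\E\int_0^1\chi(J(t))^2\,dt\le(h+7)^2/\theta^2.
\]
\end{lemma}
\begin{proof}
Along any path, $s$ drops by at least $1$ per step. Proper descendants of members of $\partial\T_\theta$ thus have $s<-1$, and are kept with probability $1/(1+e)<1/2$. This gives the bound on the size.

The probability of a given tree $\T$ is the product of $\Psi(s(I))$ over its non-root nodes and of $1-\Psi(s(J))$ over $J\in\partial\T$. Adding a sample raises $s$ by $\theta$ along one path. The derivative of $\log\Psi$ vanishes below $-1$ and lies in $[0,\min\{1,e^{-s}\}]$ elsewhere. Its sum over any $1$-separated set is hence at most $3$, and the first product grows by a factor in $[1,e^{3\theta}]$. The path meets $\partial\T$ once, so the second product changes by a factor in $[e^{-\theta},1]$. Changing a sample therefore costs at most $4\theta=\delta\varepsilon$.

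Outside $\T_\theta$, intervals are kept with probability at most $1/2$. For $J\in\partial\T_\theta$, Lemma~\ref{lem:h}(e) and Minkowski's inequality then give $(\E\,h_J(\widehat\T)^3)^{1/3}\le\sum_k2^{-k/3}\le5$. The first bound follows from Lemma~\ref{lem:h}(d).

For the second, note that $\theta\chi(J(t))=D_{\widehat\T}(t)+s(J(t))$. A union bound along the path gives $\Pr[s(J(t))>y]\le2e^{-y}$ for $y\ge0$, so $\E\,s(J(t))_+^2\le4$. Now apply Lemma~\ref{lem:h}(c) and the first bound.
\end{proof}

\begin{theorem}\label{thm:upper}
The mechanism $\Ft_{W,\delta}$ is $\varepsilon$-DP, and with $h=h(\D)$,
\[
N^2\varepsilon^2\,E_2(\Ft_{W,\delta},\D)\le\frac{\E\|W\|^2}{m^3}\cdot\frac{(h+m+5)^3}{(1-\delta)^2}+\frac{16(h+7)^2}{\delta^2}.
\]
\end{theorem}
\begin{proof}
Condition on $\widehat\T$. Changing a sample adds some $\mathbf r_u$ at each active node of one path, and subtracts some $\mathbf r_u$ at each active node of another. The budgets on a path sum to at most $(1-\delta)\varepsilon$, and $\alpha+\beta=1$. Hence Step 3 is $(1-\delta)\varepsilon$-DP, and privacy follows by composition.

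Without noise, $N$ times the estimate at $t$ counts the samples to the left of the first inactive cell containing $t$. That cell lies in $J(t)$, so the bias of this count is at most $\chi(J(t))$. Its integrated variance is $\E\|W\|^2\sum_v|v|/\varepsilon_v^2$.

We claim that if $v$ receives $e$ and $y=h_v^{(m)}$, then the active nodes inside $v$ contribute $|v|y^3/e^2$ to this sum. This is clear if $y=1$. Otherwise, by induction, the contribution is
\[
\frac{|v|y^2}{e^2}+\frac{|v|(y-1)^3}{e^2(1-1/y)^2}=\frac{|v|y^3}{e^2}.
\]
The theorem now follows from Lemmas~\ref{lem:h}(b) and~\ref{lem:shape}.
\end{proof}

\section{A Matching Lower Bound for All Mechanisms}\label{sec:lower}
\begin{theorem}\label{thm:lower}
For every integer $n$ larger than an absolute constant, and for all $N$, $\varepsilon\le1$, and $\D$,
\[
N^2\varepsilon^2\,\OPT(\D)\ge\Big(1-\frac{C\log n}{\sqrt n}\Big)\kappa_n\,h(\D)^3-C_n.
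\]
\end{theorem}
In this section and in Appendix~\ref{app:reduction}, we write $h=h(\D)$ and fix
\[
\delta=n^{-1/2},\quad m=n+\lceil2\log_2n\rceil,\quad \ell=m+\lceil3\log_2m\rceil,\quad b=2^m,\quad B=2^{\ell-m},\quad\theta=\delta\varepsilon/4.
\]
We group the dyadic scales into stretches of $\ell$. The first $m$ scales of a stretch play the role of one node, and the remaining $\ell-m$ separate it from the nodes below.

\subsection{The Privacy Loss at One Node}
We begin with a crude bound, obtained by a standard trace-norm argument (cf.\ \cite{huu}).
\begin{lemma}\label{lem:crude}
We have $\rho_n\ge cn^2$.
\end{lemma}
\begin{proof}
Let $W$ be a node noise of order $n$ with covariance $\Sigma$. The likelihood ratio of $W+\tau\mathbf r_u$ to $W$ lies in $[e^{-\tau},e^\tau]$, so $\tau|y^\top\mathbf r_u|\le(e^\tau-1)\E|y^\top W|$ for all $y$. Letting $\tau\to0$ gives $\mathbf r_u\mathbf r_u^\top\preceq\Sigma$. After adding an arbitrarily small multiple of the identity to $\Sigma$, we thus have $\mathbf r_u^\top\Sigma^{-1}\mathbf r_u\le1$.

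The matrix $\mathbf R$ with columns $\mathbf r_u$ therefore has trace norm at most $\|\Sigma^{1/2}\|_F\|\Sigma^{-1/2}\mathbf R\|_F\le(2^n\operatorname{tr}\Sigma)^{1/2}$. Its non-zero singular values are $1/\big(2\sin\frac{(2j-1)\pi}{2^{n+2}-2}\big)$, $1\le j<2^n$, and these sum to at least $cn2^n$. Finally, $\operatorname{tr}\Sigma=2^n\E\|W\|^2$.
\end{proof}

Let $\R_0^b$ be the space of vectors in $\R^b$ with zero sum. Let $\mathbf r_u'$ be $\mathbf r_u$ with its $u$-th entry changed to $1/2$, and let $\bar{\mathbf r}_u$ be the orthogonal projection of $\mathbf r_u'$ onto $\R_0^b$. The next lemma bounds from below the \emph{expected} privacy loss at a node. The offsets $U^\pm_u$ will represent the losses that can be collected further down, inside cell $u$.

\begin{lemma}\label{lem:node}
Let $Y$ have density $p=e^{-V}$ on $\R_0^b$, where $V$ is smooth and convex with bounded Hessian. Let $s_u=\partial_{\bar{\mathbf r}_u}V(Y)$ and $\sigma^2=\E\|Y\|^2$. Then, for all $U^+,U^-\in\R^b$,
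\[
\sum_{\pm}\Big(\E\max_u\,(\pm s_u+U_u^\pm)-\frac1b\sum_uU_u^\pm\Big)\ge\frac\lambda\sigma,\qquad\text{where }\lambda:=(1-C\delta\log n)\sqrt{\rho_n}.
\]
\end{lemma}
\begin{proof}
We may assume that $U^\pm\in\R_0^b$. Put $M^\pm=\max_u(\pm s_u+U^\pm_u)$ and $\Lambda^\pm=\E M^\pm$. As $\E s_u=0$, we have $\Lambda^\pm\ge0$. Fix any $\Lambda>\Lambda^++\Lambda^-$, and let $\gamma=\delta\Lambda$. We shall build a node noise of order $n$ out of $Y$.

\emph{Step 1: From expected losses to prices.} For $\boldsymbol\tau=(\tau^+,\tau^-)\in[0,\infty)^2$, let
\[
p_{\boldsymbol\tau}(z)=\max\ p\Big(z-\sum_u(y_u^+-y_u^-)\bar{\mathbf r}_u\Big)\exp\Big(\sum_u(y_u^+U_u^++y_u^-U_u^-)\Big),
\]
where the maximum is over $y^\pm\in[0,\infty)^b$ with $\sum_uy_u^\pm=\tau^\pm$. This function is jointly log-concave in $(z,\boldsymbol\tau)$, and $p_{\mathbf 0}=p$. By Pr\'ekopa's theorem and then the convexity of $V$, for $0<x<1$,
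\[
\Big(\int p_{\boldsymbol\tau}\Big)^{x}\le\int p_{x\boldsymbol\tau}\le\E\,e^{x(\tau^+M^++\tau^-M^-)}.
\]
The variables $M^\pm$ grow at most linearly in $Y$, so they have exponential tails. Letting $x\to0$ gives $\int p_{\boldsymbol\tau}\le e^{\tau^+\Lambda^++\tau^-\Lambda^-}$. (This is a functional relative of McMullen's inequality for intrinsic volumes \cite{mcmullen}.) Hence
\[
q(z):=\int_0^\infty\!\!\int_0^\infty e^{-(\Lambda^++\gamma)\tau^+-(\Lambda^-+\gamma)\tau^-}p_{\boldsymbol\tau}(z)\,d\boldsymbol\tau
\]
satisfies $\int q\le\gamma^{-2}$. Increasing $y_u^\pm$ by $\tau$ shows that $q(z\pm\tau\bar{\mathbf r}_u)\ge e^{-\tau(\Lambda^\pm+\gamma-U_u^\pm)}q(z)$. Taking $y^\pm$ to be constant vectors, and using $\|\bar{\mathbf r}_u\|\le1$ and Jensen's inequality, gives
\[
\int q(z)e^{-\gamma\|z\|}\,dz\ge\frac{e^{-\gamma\sigma}}{(\Lambda^++2\gamma)(\Lambda^-+2\gamma)}\ge\frac{e^{-\gamma\sigma}}{4n\gamma^2}.
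\]
Let $W'$ have density proportional to $q(z)e^{-\gamma\|z\|}$. Then $\E e^{\gamma\|W'\|}\le4ne^{\gamma\sigma}$. Set $W=W'+Z\one$, with an independent $Z\sim\mathrm{Lap}(1/\gamma)$. We obtain
\[
(\E\|W\|^2)^{1/2}\le\sigma':=\sigma+(\log(4n)+3)/\gamma.
\]
For $W$, the direction $\mathbf r_u'$ has price $\alpha_u=\Lambda^++3\gamma-U_u^+$, and $-\mathbf r_u'$ has price $\beta_u=\Lambda^-+3\gamma-U_u^-$. The average of $\alpha_u+\beta_u$ is at most $\Lambda':=(1+6\delta)\Lambda$.

\emph{Step 2: Making the prices equal.} With $W_0:=0$, the non-negative numbers
\[
2(\alpha_u+\beta_u)/\Lambda'+\E W_{u-1}^2/\sigma'^2,\qquad u\in[b],
\]
have average at most $3$. So at least $\delta b/2$ of them are at most $3+3\delta$. Classify these indices $u$ by their parity, and by the values of $\alpha_u/\Lambda'$ and $\beta_u/\Lambda'$ rounded up to positive multiples of $\delta$. There are at most $C\delta^{-2}$ classes, and $\delta^3b\ge\sqrt n\,2^n$. Hence one class contains a set $P$ of $2^n$ indices, all greater than $1$. Let $x,y$ be its two rounded values.

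Consider $\widetilde W=(W_{u-1})_{u\in P}$. No two members of $P$ are adjacent, so this restriction maps the vectors $\mathbf r'_u$, $u\in P$, to the vectors $\mathbf r_j$ of order $n$. Thus $(x+y)\Lambda'(\widetilde W-\E\widetilde W)$ is a node noise of order $n$. Each coordinate of $\widetilde W$ has second moment at most $w\sigma'^2$, where $w=3+7\delta-2(x+y)$. By the AM-GM inequality,
\[
\rho_n\le(x+y)^2w\,(\Lambda'\sigma')^2\le(1+3\delta)^3(\Lambda'\sigma')^2.
\]
Since $\Lambda'\sigma'\le(1+6\delta)(\Lambda\sigma+C\sqrt n\log n)$, Lemma~\ref{lem:crude} gives $\Lambda\sigma\ge\lambda$.
\end{proof}

\subsection{Reduction to Log-Concave Noise}
Let $\mu$ be a maximizer in Lemma~\ref{lem:h}(a) for $h(\T_\theta)$, supported on the left endpoints $t_J$ of the leaves $J$ of $\T_\theta$. A \emph{block} is a dyadic interval $v$ with $\ell\mid d(v)$ and $\mu(v)>0$. It is divided into $b$ equal \emph{cells} $v_1,\ldots,v_b$, and each cell is divided into $B$ equal \emph{children} of $v$. For a child $v'$, write $\mu(v'|v)=\mu(v')/\mu(v)$. We call $v$ \emph{balanced} if $\mu(v'|v)\ge(1-\delta)2^{-\ell}$ for all its $2^\ell$ children. Let $\cV$ be the set of balanced blocks. It is finite, as each of its members contains at least two atoms of $\mu$.

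\begin{lemma}\label{lem:balanced}
We have $\Omega:=\sum_{v\in\cV}\omega_\mu(v)\ge h/\ell-C_n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:h}(b) and (f), the sum of $\omega_\mu$ over all blocks is at least $h(\T_\theta)/\ell\ge h/\ell-C_n$. For any block $v$, the ratio $\sum_{v'}\omega_\mu(v')/\omega_\mu(v)=2^{-\ell/3}\sum_{v'}\mu(v'|v)^{2/3}$ is at most $1$, with equality only for the uniform split. By compactness, it is at most $1-1/C_n$ for unbalanced $v$. Telescoping from the root shows that the unbalanced blocks contribute at most $C_n$.
\end{proof}

If $\cV$ is empty, then $h\le C_n$ and Theorem~\ref{thm:lower} is trivial, so assume that it is not. Let $H_I$ be the Haar function that equals $-1$ and $+1$ on the left and right halves of $I$. For $v\in\cV$, let $\cH_v$ be the span of the $H_I$ with $I\subseteq v$ and $d(I)<d(v)+m$. Listing the values on the cells identifies $\cH_v$ with $\R_0^b$. Let $\cH$ be the orthogonal sum of these spaces, and let $r(t)=\sum_{v\in\cV}r_v(t)$ be the projection of $\one_{[t,1)}$ onto $\cH$. Note that
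\begin{equation}\label{eq:haar}
\text{the coefficient of $H_I$ in }\one_{[t,1)}\text{ is }\operatorname{dist}(t,\R\setminus I)/|I|\in[0,1/2].
\end{equation}
Also, the average of $r_v(t)$ over $t\in v_u$ is $\bar{\mathbf r}_u$. Let $Q$ be the convex hull of the vectors $r(t_J)-r(t_{J'})$, over leaves $J,J'$ of $\T_\theta$. The following proposition is proved in Appendix~\ref{app:reduction}.

\begin{proposition}\label{prop:reduction}
Suppose that an $\varepsilon$-DP mechanism has error at most $E$ on all of $\cN(\D)$. Then there is a random vector $X\in\cH$, with a log-concave density $f$, such that
\[
\|X\|\le R:=N\sqrt E+12h^{5/4}/\theta\qquad\text{and}\qquad\int f^{\tau Q}\le e^{\tau(1+2\delta)\varepsilon}\ \text{ for all }\tau\ge0.
\]
\end{proposition}

\subsection{Adding the Losses Over the Nodes}
For every block $v$, set $\eta_v=(\Omega/\varepsilon)(\mu(v)/|v|)^{1/3}$. Let $G\in\cH$ be independent of $X$, with independent centred Gaussian Haar coefficients, those in $\cH_v$ having standard deviation $\eta_v$. Then
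\begin{equation}\label{eq:eta}
\E\|G\|^2=m\Omega^3/\varepsilon^2\qquad\text{and}\qquad\sum_{v\in\cV}\mu(v)/\eta_v=\varepsilon.
\end{equation}
For vectors in $\cH$, let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the inner product and norm in which $G$ is a standard Gaussian. Let $Y=X+G$ have density $q$, and define the random linear functional
\[
S(a):=-\partial_a\log q(Y)=\E[\langle G,a\rangle\mid Y].
\]
The function $q^{\tau Q}$ is at most the convolution of $f^{\tau Q}$ with the law of $G$. Applying Fatou's lemma to $(q^{\tau Q}-q)/\tau$ as $\tau\to0$ gives
\begin{equation}\label{eq:total}
\E\max_{a\in Q}S(a)\le(1+2\delta)\varepsilon.
\end{equation}

Let $Y_w$ be the component of $Y$ in $\cH_w$, and let $\sigma_w^2=\E\|Y_w\|^2/|w|$, which is its mean square as a vector in $\R_0^b$. Let $\F_v$ be generated by the $Y_w$ with $w\subseteq v$, and $\F_v^-$ by those with $w\subsetneq v$. We need two facts about $v\in\cV$.
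\begin{enumerate}
\item[(F1)] Given $\F_v^-$, the vector $Y_v$ satisfies the hypotheses of Lemma~\ref{lem:node}, with $s_u=\E[S(\bar{\mathbf r}_u)\mid\F_v]$. Indeed, $(Y_w)_{w\subseteq v}$ is a log-concave vector plus a standard Gaussian. So the Hessian of its negative log-density lies between $0$ and the identity, and the gradient is $\E[(G_w)_{w\subseteq v}\mid\F_v]$. Also, $\E[S(a)\mid\F_v^-]=0$ for $a\in\cH_v$, since $G_v$ is independent of $\F_v^-$.
\item[(F2)] If $a$ is $\F_v^-$-measurable, then $\E\big[e^{S(a)-\E[S(a)\mid\F_v^-]}\mid\F_v^-\big]\le e^{|a|^2/2}$. Indeed, the density of $G$ given $\F_v^-$ is the Gaussian density times a translated and reflected marginal of $f$, up to normalization. The claim follows from \eqref{eq:subg} and Jensen's inequality.
\end{enumerate}

We can now state the direct-sum inequality.
\begin{proposition}\label{prop:sum}
We have $(1-\delta)\lambda\sum_{v\in\cV}\mu(v)/\sigma_v\le(1+7\delta)\varepsilon$.
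\end{proposition}
\begin{proof}
Let $r^v=\sum_{w\in\cV,\,w\subseteq v}r_w$. Working upwards, we construct for every block $v$ two $\F_v$-measurable probability measures $\nu_v^\pm$ on the atoms of $\mu$ in $v$. They describe where a sample is added and where one is removed. Put
\[
a_v^\pm=\int r^v\,d\nu_v^\pm,\qquad\Delta_v=\E[S(a_v^+)-S(a_v^-)].
\]
The construction maintains the bound
\begin{equation}\label{eq:small}
|a_v^\pm|^2\le m/\eta_v^2.
\end{equation}
If $v$ contains just one atom, then $\nu_v^\pm$ is the point mass there, and $a_v^\pm=0$. Only finitely many other blocks remain.

\emph{Unbalanced blocks.} Let $\nu_v^\pm=\sum_{v'}\mu(v'|v)\nu_{v'}^\pm$, summed over the children that are blocks. Then $\Delta_v=\sum_{v'}\mu(v'|v)\Delta_{v'}$. The vectors $a_{v'}^\pm$ of different children are orthogonal, and $\mu(v'|v)^2\eta_v^2/\eta_{v'}^2=2^{-2\ell/3}\mu(v'|v)^{4/3}\le\mu(v'|v)$. So \eqref{eq:small} is inherited.

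\emph{Balanced blocks.} Here $\eta_{v'}^2\ge\eta_v^2/2$ for every child. For each cell, define the $\F_v^-$-measurable quantities
\[
\bar\nu_u^\pm=\frac1B\sum_{v'\subset v_u}\nu_{v'}^\pm,\qquad e_u^\pm=\int r^v\,d\bar\nu_u^\pm-\bar{\mathbf r}_u,\qquad U_u^\pm=\pm\E[S(e_u^\pm)\mid\F_v^-].
\]
Let $u^\pm$ be the first index that maximizes $\pm s_u+U_u^\pm$. It is $\F_v$-measurable. We set
\begin{equation}\label{eq:nu}
\nu_v^\pm=(1-\delta)\,\bar\nu_{u^\pm}^\pm+\sum_{v'}\big(\mu(v'|v)-(1-\delta)2^{-\ell}\big)\nu_{v'}^\pm.
\end{equation}
This is a probability measure because $v$ is balanced. It gives each child a mass of at most $1/B+\delta\le3/8$. By \eqref{eq:haar}, $|r_v(t)|^2\le m/(4\eta_v^2)$. Orthogonality then gives $|a_v^\pm|^2\le(\frac14+\frac38\cdot2)m/\eta_v^2$, which is \eqref{eq:small}.

By \eqref{eq:haar} again, $|r_v(t)-r_v(t')|\le1/(B\eta_v)$ when $t,t'$ lie in the same child. So the component of $e_u^\pm$ in $\cH_v$ has norm at most $1/(B\eta_v)$. The remaining component is $\frac1B\sum_{v'\subset v_u}a_{v'}^\pm$, an average of orthogonal vectors. Hence $|e_u^\pm|^2\le3m/(B\eta_v^2)$. By (F2), the usual bound on a maximum of sub-Gaussian variables, and $B\ge m^3$,
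\[
\E\max_u\big(U_u^\pm\mp S(e_u^\pm)\big)\le\sqrt{2\log b}\cdot\frac{\sqrt{3m/B}}{\eta_v}\le\frac{5\delta}{2\eta_v}.
\]
It follows that
\[
\pm\E\,S(\bar{\mathbf r}_{u^\pm}+e^\pm_{u^\pm})\ge\E\max_u\,(\pm s_u+U_u^\pm)-\frac{5\delta}{2\eta_v}.
\]
We add these two inequalities and apply Lemma~\ref{lem:node} conditionally on $\F_v^-$. By the last claim in (F1), $\sum_\pm\frac1b\sum_u\E U_u^\pm=2^{-\ell}\sum_{v'}\Delta_{v'}$. By Jensen's inequality, the reciprocal of the conditional root mean square of $Y_v$ has expectation at least $1/\sigma_v$. The sum is therefore at least
\[
2^{-\ell}\sum_{v'}\Delta_{v'}+\frac\lambda{\sigma_v}-\frac{5\delta}{\eta_v}.
\]
By (F1) once more, the second term of \eqref{eq:nu} contributes exactly $\sum_{v'}(\mu(v'|v)-(1-\delta)2^{-\ell})\Delta_{v'}$ to $\Delta_v$. Altogether,
\[
\Delta_v\ge\sum_{v'}\mu(v'|v)\Delta_{v'}+\frac{(1-\delta)\lambda}{\sigma_v}-\frac{5\delta}{\eta_v}.
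\]

Unrolling the recursion and using \eqref{eq:eta} gives $\Delta_{[0,1)}\ge(1-\delta)\lambda\sum_{v\in\cV}\mu(v)/\sigma_v-5\delta\varepsilon$. On the other hand, $a^+_{[0,1)}-a^-_{[0,1)}\in Q$, so $\Delta_{[0,1)}\le(1+2\delta)\varepsilon$ by \eqref{eq:total}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By H\"older's inequality,
\[
\Omega^3\le\Big(\sum_{v\in\cV}\frac{\mu(v)}{\sigma_v}\Big)^2\sum_{v\in\cV}|v|\sigma_v^2.
\]
The last sum is $\E\|Y\|^2\le R^2+m\Omega^3/\varepsilon^2$. Lemma~\ref{lem:crude} gives $m\le C\rho_n/n$, so Proposition~\ref{prop:sum} yields $\varepsilon^2R^2\ge(1-C\delta\log n)\rho_n\Omega^3$. By Lemma~\ref{lem:balanced} and $\ell=n+O(\log n)$,
\[
N\varepsilon\sqrt E+48\sqrt n\,h^{5/4}\ge(1-C\delta\log n)\sqrt{\kappa_n}\,(h-C_n)_+^{3/2}.
\]
For $h$ above a threshold that depends only on $n$, the lower-order terms are absorbed by increasing $C$. Smaller $h$ are covered by the additive constant $C_n$.
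\end{proof}

\section{A Discussion on Optimal Trees}\label{sec:disc}
We first put the two bounds together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Datasets with arbitrarily large cubic height exist. Comparing Theorems~\ref{thm:upper} and~\ref{thm:lower} on such datasets, with the help of Lemma~\ref{lem:h}(f), gives $(1-C\log n/\sqrt n)\kappa_n\le\kappa_m$ for all $m$ and all large $n$. Taking the infimum over $m$ and using Lemma~\ref{lem:crude}, we get $\kappa>0$ and the stated rate of convergence.

The first inequality of the theorem follows from Theorem~\ref{thm:lower}, with $n$ large in terms of $\delta$. The second holds by definition. For the third, choose $m$ and a node noise $W$ with $\E\|W\|^2/m^3\le\kappa+\delta/2$. Then apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:h}(f) to $\Ft_{W,\delta'}$, with $\delta'$ small in terms of $\delta$.
\end{proof}

The rate of convergence shows that $m=O(\delta^{-2}\log^2(2/\delta))$ suffices. Taking instead $m=1$, $W=(0,\mathrm{Lap}(2))$, and $\delta=1/2$ in Theorem~\ref{thm:upper} gives an explicit mechanism.

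\begin{corollary}
With these choices, $E_2(\Ft_{W,1/2},\D)\le C\big(\OPT(\D)+(N\varepsilon)^{-2}\big)$ for every $\D$.
\end{corollary}

We next return to the worst-case problem of \cite{rts}, now posed over all mechanisms.

\begin{corollary}
Let $A=\min\{K,\varepsilon N\}$. As $A\to\infty$, the smallest worst-case error of any $\varepsilon$-DP mechanism on datasets with $K$ equal bins is $(\kappa+o(1))\log_2^3A/(N\varepsilon)^2$.
\end{corollary}
\begin{proof}
For binned data, $\T_\varepsilon$ has at most $A$ nodes at each depth, so $h(\D)\le\log_2A+6$ by Lemma~\ref{lem:h}(e). Conversely, let $j$ be the largest integer with $j2^{j+1}\le A$. Every interval of depth $j$ contains the left endpoint of a bin, and we place at least $\lfloor N/2^j\rfloor$ samples at one such point in each. Then $\T_\varepsilon$ is complete to depth $j$, so $h(\D)\ge j=(1-o(1))\log_2A$. All members of $\cN(\D)$ are binned, and Theorem~\ref{thm:main} applies.
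\end{proof}

Individual datasets can be much easier. For instance, Lemma~\ref{lem:h}(e) gives $h(\D)\le\log_2s+6$ when the samples take $s$ distinct values, whatever $K$ and $N$ are.

\begin{remark}
Budgets that depend only on the level can lose an unbounded factor, even on the correct tree. For $k\in[n]$, place $2^{2^k}$ equally spaced values in $[8^{-k},2\cdot8^{-k})$, each repeated $\lceil(3k+2^k)/\varepsilon\rceil$ times. Lemma~\ref{lem:h}(d) and (e), with $\T=\{[0,2^{-j}):j\le3n\}$, give $h(\D)^3=O(n)$. However, the nodes of $\T_\varepsilon$ at depth $j$ have total length $l_j\ge8^{-k}$ whenever $3k+2^{k-1}<j\le3k+2^k$. Level-uniform budgets thus give a noise variance of order $\sum_jl_j/\varepsilon_j^2\ge(\sum_jl_j^{1/3})^3/\varepsilon^2\ge n^3/(8\varepsilon^2)$.
\end{remark}

\begin{remark}
The output of $\Ft$ can be made consistent by projecting it onto the convex set of non-decreasing $[0,1]$-valued functions, and this never increases the error. Theorem~\ref{thm:lower} covers all post-processed mechanisms, so no such step can bring the leading constant on $\cN(\D)$ below $\kappa$.
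\end{remark}

\section{Conclusion}
In this paper, we showed that the local minimax error of $\varepsilon$-DP CDF release is determined, to first order, by the cubic height of the dataset and one universal constant $\kappa$. A tree with a constant branching factor, a privately chosen shape, and cube-root budgets comes arbitrarily close to this error on all datasets at once. The design problem for CDFs thereby reduces to choosing the noise at a single node.

The main question left open is the value of $\kappa$, along with an explicit node noise that approaches it. It would also be interesting to obtain equally sharp results for the $\ell_1$-error, which is the Wasserstein distance, and for the population problem of \cite{fmst}.

\appendices
\section{Log-Concave Functions Expand Least}\label{app:convex}
In this section, we prove a finite-step counterpart of the convexity of Cheeger sets of convex bodies \cite{ccn,kn}. The idea of alternating Pr\'ekopa's theorem with H\"older's inequality is taken from \cite{fgp}.

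\begin{lemma}\label{lem:convex}
Let $A$ be a closed ball in a Euclidean space, and let $Q=-Q$ be compact and convex. Suppose that a continuous $\varphi\ge0$ vanishes outside $A$ and satisfies $\int\varphi^Q<e^a\int\varphi$. Then there is a bounded log-concave $g$, vanishing outside $A$, with $\int g>0$ and $\int g^Q\le e^a\int g$.
\end{lemma}
\begin{proof}
Adding a small ball to $Q$ preserves the hypothesis and strengthens the conclusion, so assume that $Q$ has volume $|Q|>0$. Let $a_0=\log(\int\varphi^Q/\int\varphi)\ge0$, and fix $a_1\in(a_0,a)$. Let $U$ be uniform on $Q$, let $L,s>0$ be parameters, and put $\phi=L\operatorname{dist}(\cdot,A)$. For a function $\psi$, define
\[
w(y)=-\frac1s\log\E e^{-s\psi(y+U)},\qquad(T\psi)(z)=\frac{\phi(z)+\log\E e^{sw(z+U)}}{s+1}.
\]
If $\psi$ is convex, then $w$ is convex by Pr\'ekopa's theorem, and $T\psi$ is convex by H\"older's inequality. Thus $T$ preserves the class of non-negative, convex, $L$-Lipschitz functions at bounded distance from $\phi$. It contracts the supremum distance by $s/(s+1)$, so it has a fixed point $\psi$ in this class. For this $\psi$, the kernel
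\[
\Pi(z,y)=|Q|^{-1}\,\one\{z-y\in Q\}\,e^{s(w(y)-\psi(z))}
\]
satisfies $\int\Pi\,dz=1$ and $\int\Pi\,dy=e^{\psi(z)-\phi(z)}$. Therefore $\int\varphi e^{\psi}=\iint\varphi(z)\Pi\le\int\varphi^Q$, which shows that $\min_A\psi\le a_0$.

Let $g=(a_1-\psi)_+\one_A$. This function is log-concave, and $\int g^Q\ge(a_1-a_0)|Q|$. The relative entropy of $\Pi(\cdot,y)$ with respect to the uniform law on $y+Q$ is non-negative, which says that $\int\psi(z)\Pi(z,y)\,dz\le w(y)$. Since $\psi$ is $L$-Lipschitz and $Q$ is convex, we also have $w(y)\le\min_{y+Q}\psi+\iota_s$, where $\iota_s$ depends only on $s,L,Q$ and tends to $0$ as $s\to\infty$. By Jensen's inequality,
\[
\int(a_1-\psi(z))_+\,\Pi(z,y)\,dz\ge(a_1-w(y))_+\ge g^Q(y)-\iota_s.
\]
Integrating over $y\in A+Q$ gives
\[
\int g^Q-\iota_s|A+Q|\le\int(a_1-\psi)_+e^{\psi-\phi}\le e^{a_1}\int g+a_1e^{a_1}\int_{A^c}e^{-\phi}.
\]
Choose $L$, and then $s$, so large that the two error terms sum to at most $(1-e^{a_1-a})(a_1-a_0)|Q|$. Then $0<\int g^Q\le e^a\int g$.
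\end{proof}

\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}
In this section, we pass from an arbitrary mechanism $M$ to log-concave additive noise. The first step adapts the reduction to data-independent noise in \cite{bdkt} to the finite family $\cN(\D)$.

\begin{proof}
\emph{Step 1: Additive noise.} Let $\Xi$ be the set of integer vectors with zero sum that are indexed by the leaves $J$ of $\T_\theta$. Let $\Xi_0$ consist of those with $|\zeta_J|\le\chi(J)$ for all $J$. For $\zeta\in\Xi_0$, form $\D_\zeta\in\cN(\D)$ by duplicating (if $\zeta_J>0$) or deleting (if $\zeta_J<0$) the first $|\zeta_J|$ samples in each leaf $J$.

We need a map $\pi:\Xi\to\Xi_0$ that fixes $\Xi_0$ and does not increase $\ell_1$-distances. Sweep through the coordinates from left to right, clipping each but the last to its range and passing the excess to the next. Then do the same from right to left. Each step is $\ell_1$-nonexpansive, since both the clipped value and the excess are non-decreasing in the coordinate. At the end, only the first coordinate could be out of range. In that case all the others would be at their limits with the same sign, which contradicts the zero sum.

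Any $\xi\in\Xi$ can also be brought into $\Xi_0$ by clipping all coordinates, and then moving some towards zero to restore the sum. Hence
\begin{equation}\label{eq:retract}
\|\pi(\xi)-\xi\|_1\le2\operatorname{dist}_{\ell_1}(\xi,\Xi_0)\le4\sum_J(|\xi_J|-\chi(J))_+.
\end{equation}
Draw $\xi\in\Xi$ with probability proportional to $e^{-2\theta\|\xi\|_1}$, and put
\[
Z=N\,M(\D_{\pi(\xi)})-NF_\D-\sum_J\xi_J\one_{[t_J,1)}.
\]
Moving one unit of $\xi$ between two leaves changes its probability by a factor of at most $e^{4\theta}$, and changes $\D_{\pi(\xi)}$ in at most one sample. So, for all leaves $J,J'$ and measurable $\cA$,
\begin{equation}\label{eq:shift}
\Pr[Z\in\cA+\one_{[t_J,1)}-\one_{[t_{J'},1)}]\le e^{\varepsilon+4\theta}\Pr[Z\in\cA].
\end{equation}

Next, $\Pr[\xi_J=k]$ is $e^{-2\theta|k|}$ times a convolution of symmetric unimodal sequences, and such a convolution is symmetric and unimodal. Hence $\Pr[|\xi_J|\ge y]\le2e^{-2\theta y}$, and $\E(|\xi_J|-y)_+^2\le e^{-2\theta y}/\theta^2$ for $y\ge0$. As $J\in\T_\theta$, we have $e^{-\theta\chi(J)}\le|J|$. By \eqref{eq:retract} and Minkowski's inequality, $\|\pi(\xi)-\xi\|_1$ has root mean square at most $4/\theta$.

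The function $NF_{\D_\zeta}-NF_\D-\sum_J\zeta_J\one_{[t_J,1)}$ vanishes outside the leaves, and is at most $|\zeta_J|$ in absolute value on $J$. Thus $Z$ differs from $N(M(\D_{\pi(\xi)})-F_{\D_{\pi(\xi)}})$ by a function of norm at most $(\sum_J|J|\xi_J^2)^{1/2}+2\|\pi(\xi)-\xi\|_1$. We conclude that
\[
(\E\|Z\|^2)^{1/2}\le N\sqrt E+9/\theta.
\]

\emph{Step 2: From unit shifts to all of $Q$.} If $H_I\in\cH$, then $I$ contains two of the points $t_J$. It therefore contains a leaf, and belongs to $\T_\theta$. Project $Z$ onto $\cH$ and add the independent Gaussian vector
\[
G'=\theta^{-1}\sum_{H_I\in\cH}(d(I)+1)^{3/4}g_IH_I,
\]
where the $g_I$ are i.i.d.\ standard normal. Let $p$ be the density of the result. By Lemma~\ref{lem:h}(c), $\E\|G'\|^2\le\theta^{-2}\int D_{\T_\theta}^{5/2}\le h^{5/2}/\theta^2$. So the mean of $\|z\|$ under $p$ is at most $\sigma:=N\sqrt E+10h^{5/4}/\theta$.

Let $|\cdot|_*$ be the norm in which $G'$ is standard. The function $\log p+\frac12|\cdot|_*^2$ is convex, being a log-Laplace transform. For $y=r(t_J)-r(t_{J'})$, \eqref{eq:haar} gives $|y|_*^2\le\frac{\theta^2}2\sum_{j\ge1}j^{-3/2}\le2\theta^2$. Together with \eqref{eq:shift}, this yields
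\[
\partial_y\log p(z)\le\log\frac{p(z+y)}{p(z)}+\frac{|y|_*^2}2\le\varepsilon+5\theta.
\]
The left side is linear in $y$, so the bound on it holds for all $y\in Q$. Integrating along segments gives $p^Q\le e^{\varepsilon+5\theta}p$.

\emph{Step 3: Log-concavity.} Let $A$ be the ball of radius $\sigma+1/\theta$ about $0$ in $(\cH,\|\cdot\|)$, and let
\[
\varphi(z)=p(z)\big(e^{-\theta\|z\|}-e^{-\theta\sigma-1}\big)_+.
\]
By Jensen's inequality, $\int pe^{-\theta\|z\|}\ge e^{-\theta\sigma}$, so $\int\varphi\ge(1-1/e)\int pe^{-\theta\|z\|}$. Since $\|y\|\le1$ on $Q$,
\[
\varphi^Q\le e^{\varepsilon+5\theta}\big(\varphi+(e^\theta-1)\,p\,e^{-\theta\|z\|}\big).
\]
Hence $\int\varphi^Q<e^{a}\int\varphi$, with $a=\varepsilon+7\theta\le(1+2\delta)\varepsilon$. Let $g$ be given by Lemma~\ref{lem:convex}, and let $f=g^Q/\int g^Q$. This density is log-concave, and is supported in the ball of radius $\sigma+1/\theta+1\le R$. Finally, $\Phi(\tau)=\int g^{\tau Q}$ is log-concave by Pr\'ekopa's theorem, so
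\[
\int f^{\tau Q}=\frac{\Phi(1+\tau)}{\Phi(1)}\le\Big(\frac{\Phi(1)}{\Phi(0)}\Big)^{\tau}\le e^{\tau a}.\qedhere
\]
\end{proof}
\end{document}
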